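# CORE: Complex Resolvent Extrapolation and the Minimax Exponent of Regression Functionals at Each Covariance Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise level of a regression, or the error that a predictor would reach with more data, can sometimes be estimated when the predictor itself cannot be learned. With an unknown covariance and more features than samples, existing lower bounds describe only the worst covariance in a class. We determine the minimax exponent separately for each limiting spectrum of a Gaussian design whose eigenvalues fill finitely many intervals. The squared error is $n^{-\omega+o(1)}$, where $\omega$ is the probability that planar Brownian motion leaves an explicit domain before it hits those intervals. First, we give an estimator, CORE, that attains this exponent knowing only the intervals. Second, we prove a matching lower bound that holds even when every eigenvalue is known. Finally, we compute $\omega$ in examples. For eigenvalues proportional to $j^{-2}$, the standard formula for the test error at sample size $N$ can be estimated from $n$ samples with exponent exactly $\min\{1,2n/N\}$.

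**Index Terms.** Functional estimation, minimax lower bounds, random matrices, learning curves.

---

Many decisions in machine learning rest on a single number computed from a small sample. One may ask how much of the response is explainable, or how much a larger training set would help. When the covariance of the features is known, such numbers can be estimated at the parametric rate with dimension proportional to the sample size [1]. In practice the covariance is unknown, and in this regime it cannot be estimated consistently.

Impossibility results for unknown covariance [3], [4] let an adversary design the eigenvalues. A data set, however, comes with its own spectrum. This leads to the question studied here: *how accurately can these quantities be estimated at a given spectrum?* There are two difficulties. A lower bound must hide information in the eigenvectors alone, and their posterior is hard to analyze for a general spectrum. An estimator must exploit a favorable spectrum that it has not been told, even when the condition number is unbounded.

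We answer the question up to factors $n^{o(1)}$.

- We propose CORE (**CO**mplex **R**esolvent **E**xtrapolation), which combines ridge statistics with complex penalties through one convex program. It *adapts to the spectrum* and needs no bound on the condition number or on the ratio of dimension to sample size.
- We prove a *matching lower bound at each spectrum*. The proof avoids the posterior. It builds a score from products of independent feature matrices, with coefficients obtained by averaging Richardson iterations.
- We deduce *exact exponents* for the noise variance, the signal strength, a treatment coefficient and ridge learning curves. They can exceed the worst-case exponent by an arbitrarily large factor.

## I. Related Work

**Known covariance.** Dicker [1] estimates the noise variance with squared error $O(1/n+d/n^2)$ in dimension $d$. EigenPrism [2] weights the spectral components of the response by a convex program. CORE shares that design, but does not need whitened features.

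**Unknown covariance.** Verzelen and Gassiat [3] prove inconsistency when $d\ge n^{1+c}$. Kong and Valiant [4] study the worst-case sample complexity at fixed accuracy, using polynomial approximation and products over distinct samples. Our lower bound uses such products over distinct *features*. Chen, Liu and Mukherjee [5] obtain parametric rates in a regime where the sample covariance is invertible.

The closest work is that of Lu [6], who treats minimax estimation of linear functionals in proportional dimension over all covariances with given eigenvalue bounds. The paper [7] rules out a uniform parametric rate for the squared coefficient norm at $d=n$. These are worst-case statements, and we claim no novelty for the worst-case specialization of our result. To our knowledge, matching bounds at a general prescribed spectrum are new.

**Resolvents and extrapolation.** Estimating population resolvents from sample resolvents is classical [8], and Theorem 1 is an elementary, dimension-free form of the anisotropic law [9]. Polyanskiy and Wu [10] combine convex duality with complex analysis to obtain sharp exponents for estimating the unseen. We follow that pattern once our information inequality is in place. The rational approximation in the upper bound is the classical condenser construction [11].

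## II. CORE: Complex Resolvent Extrapolation

### A. Estimation Problem

We observe $X\in\mathbb R^{n\times d}$ with independent $N(0,\Sigma)$ rows, and $y=X\beta+\sigma\epsilon$, where $\epsilon\sim N(0,I_n)$ is independent of $X$. For a list $\Lambda=(\lambda_1,\dots,\lambda_d)$ of positive numbers, let $\mathcal P(\Lambda)$ contain all $(\Sigma,\beta,\sigma)$ such that $\Sigma$ has eigenvalues $\Lambda$ and $\mathbb E y_1^2\le1$. Both $d$ and $\Lambda$ depend on $n$.

Fix a finite union $J\subset[0,\infty)$ of closed intervals of positive length. The last interval may be unbounded.

**Assumption 1.** All $\lambda_j$ lie in $J$, and $\frac1n\sum_j\frac{\lambda_j}{1+\lambda_j}\delta_{\lambda_j}$ converges weakly to a finite measure $\varrho$.

**Assumption 2.** For each compact subset of the interior of $J$ and all large $n$, every point of the subset is within $(\log n)^{-3}$ of an eigenvalue.

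Assumption 1 covers proportional dimension and rescaled power laws. Assumption 2 is used only for the lower bound. Some such condition is necessary, since the spectrum $(1,\dots,1)$ reveals $\Sigma$. It does not require $\varrho$ to have full support in $J$.

Let $\phi\ne0$ be a real rational function with $\phi(\infty)=0$ and no pole in $J$. With $v=\Sigma\beta$, the target and its minimax risk are

$$T_\phi=v^\top\phi(\Sigma)v,\qquad \mathcal R_n(\phi)=\inf_{\hat T}\sup_{\mathcal P(\Lambda)}\mathbb E(\hat T-T_\phi)^2 .$$

The infimum allows $\hat T$ to depend on $\Lambda$. The choices $\phi(t)=1/t$ and $\phi(t)=1/t^2$ give $\beta^\top\Sigma\beta$ and $\|\beta\|^2$. The choice $\phi(t)=(t+2\tau)/(t+\tau)^2$ gives $\mathbb Ey_1^2-L_\tau$, where

$$L_\tau=\sigma^2+\tau^2\beta^\top\Sigma(\Sigma+\tau)^{-2}\beta$$

is the test error of the population ridge predictor with penalty $\tau>0$.

### B. The Observable Region

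By partial fractions, $T_\phi$ is a combination of values and derivatives of

$$s(w)=v^\top(\Sigma-w)^{-1}v$$

at the poles of $\phi$. The sample gives direct access to $s$ on only part of the plane. Define

$$F(w)=\lim_{\eta\downarrow0}\int\frac{t(1+t)}{|t-w|^2+\eta^2}\,d\varrho(t)\in[0,\infty].$$

For $w\notin J$, this equals $\lim_n\frac1n\sum_j\lambda_j^2/|\lambda_j-w|^2$. The *observable region* and the *hidden region* are the open sets

$$\mathcal A=\{w\in\mathbb C\setminus\mathbb R:F(w)<1\},\qquad \mathcal D=\{w\in\mathbb C:F(w)>1\}.$$

**Definition 1.** For $w\notin J$, let $\omega(w)$ be the probability that planar Brownian motion started at $w$ reaches $\mathbb C\setminus\mathcal D$ before $J$. In particular, $\omega(w)=1$ if $w\notin\mathcal D$. Let $\omega_\phi$ be the minimum of $\omega$ over the poles of $\phi$.

### C. CORE Algorithm

Put $Q=XX^\top/n$. For $\operatorname{Im}z>0$, define

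$$\hat m(z)=\tfrac1n\operatorname{tr}(Q-z)^{-1},\qquad \hat w(z)=-1/\hat m(z),$$

$$\hat s(z)=\tfrac1n\big[y^\top y+\hat w(z)\,y^\top(Q-z)^{-1}y\big].$$

Let $\mathcal B=\{z:|z|\le\log n,\ \operatorname{Im}z\ge1/\log n\}$ and $\mathcal G=\mathcal B\cap n^{-1}(\mathbb Z+i\mathbb Z)$.

**Algorithm 1 (CORE).** The input is $X,y,J,\phi$.

1. Compute $\hat w(z)$ and $\hat s(z)$ for $z\in\mathcal G$ from one eigendecomposition of $Q$.
2. Choose $c\in\mathbb C^{\mathcal G}$ minimizing the convex function
$$V(c)=\sup_{t\in J}\Big|t\phi(t)-\operatorname{Re}\sum_{z}\frac{c_z\,t}{t-\hat w(z)}\Big|+\frac1{\sqrt n}\sum_z|c_z| .$$
3. Output $\operatorname{Re}\sum_zc_z\hat s(z)$, clipped to absolute value at most $\sup_J|t\phi(t)|$.

The next result explains why these statistics suffice.

**Theorem 1.** *Under Assumption 1 there are events $\Omega_n$ with $\mathbb P(\Omega_n^c)=O(n^{-2})$ such that, uniformly over $\mathcal P(\Lambda)$:*

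*(a) The error $\mathcal E=\sup_{z\in\mathcal B}|\hat s(z)-s(\hat w(z))|$ satisfies $\mathbb E[\mathcal E^2\mathbf 1_{\Omega_n}]\le(\log n)^{O(1)}/n$.*

*(b) Let $\Gamma$ be a fixed compact subset of $\mathcal A$ in the upper half-plane. For large $n$, on $\Omega_n$, every point of $\Gamma$ is within $O(1/n)$ of $\hat w(\mathcal G)$.*

The proof is in Section VI-A. Two remarks follow.

- The two terms of $V$ bound the bias and the stochastic error. Both are computed from the data, which is the source of adaptivity.
- A pole in $\mathcal D$ can be reached only by analytic continuation from $\mathcal A$. The number $\omega$ measures the cost of that continuation.

## III. Risk Analysis

### A. Upper bound

**Theorem 2.** *Under Assumption 1, the output of CORE satisfies*

$$\sup_{\mathcal P(\Lambda)}\mathbb E(\hat T-T_\phi)^2\le n^{-\omega_\phi+o(1)} .$$

The proof is in Section VI-C.

### B. Lower bound

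We place the signal on a small set $S$ of eigendirections and use the other directions to hide it. Fix an integer $L$. Let $\mathcal V$ be the finite-dimensional complex space of rational functions

$$f(x)=\sum_{\ell=1}^L\ \sum_{\mathbf k=(k_1,\dots,k_\ell)}\frac{c_{\mathbf k}}{(\lambda_{k_1}+x)\cdots(\lambda_{k_\ell}+x)},\tag{1}$$

where each $\mathbf k$ is an ordered tuple of *distinct* indices outside $S$. Give it the norm

$$\|f\|^2=\min\sum_{\ell}\sum_{\mathbf k}\frac{n^\ell\,|c_{\mathbf k}|^2}{\lambda_{k_1}^2\cdots\lambda_{k_\ell}^2},$$

where the minimum is over representations (1).

The first lemma turns an identity between rational functions into statistical indistinguishability. It holds for every spectrum.

**Lemma 1.** *Let $2L^2\le n$, and let real numbers $(\mu_j)_{j\in S}$ satisfy $\sum_j|\mu_j|/\lambda_j\le1/8$. Suppose that, for real $f,f_j\in\mathcal V$,*

$$\sum_{j\in S}\frac{\mu_j}{\lambda_j+x}=f(x)+\sum_{j\in S}\frac{\mu_jf_j(x)}{\lambda_j+x}.\tag{2}$$

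*Then there are two priors on $\mathcal P(\Lambda)$, with $\mathbb Ey_1^2=1$, on which $T_\phi$ takes constant values differing by $\sum_j\mu_j\phi(\lambda_j)$. The total variation distance between the two laws of $(X,y)$ is at most*

$$2\sqrt{Ln}\,\Big(\|f\|+\sqrt{|S|}\max_j\|f_j\|\Big).$$

To produce identities of the form (2), we solve the scalar equation $(w+x)a=1$ by the preconditioned Richardson iteration

$$a\leftarrow a+\frac{1-(w+x)a}{\lambda_j+x}.$$

Each step multiplies the residual by $(\lambda_j-w)/(\lambda_j+x)$. If the index $j$ is averaged with weights $p_j$, the squared norm of this factor is at most $n\sum_jp_j^2|\lambda_j-w|^2/\lambda_j^2$. The best weights make this tend to $1/F(w)$, which is below one exactly on $\mathcal D$. The second lemma makes the argument precise.

**Lemma 2.** *Let Assumption 1 hold, let $|S|=o(n)$, and let $\mathcal W$ be a bounded open set with closure in $\mathcal D$. For some $L=O(\log n)$ and all large $n$, there is a holomorphic map $A:\mathcal W\to\mathcal V$ with $\sup\|A\|=O(1)$ such that, for positive $t\in\mathcal W$,*

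$$\frac1{t+x}=A(t)+E_1(t)+\frac{E_2(t)}{t+x}.$$

*Here $E_1(t),E_2(t)\in\mathcal V$ have norm at most $n^{-2}$, and $E_2(t)$ is real.*

**Theorem 3.** *Under Assumptions 1 and 2,*

$$\mathcal R_n(\phi)=n^{-\omega_\phi+o(1)} .$$

*The lower bound also holds when $\mathbb Ey_1^2=1$ is known.*

The proofs are in Sections VI-D to VI-F. Since CORE uses only $J$, revealing all the eigenvalues does not improve the exponent.

For the next statement, a *treatment model* is a centered Gaussian vector $(x,D,Y)$ such that $x$ has covariance spectrum $\Lambda$, the variables $D$ and $Y$ have variance at most 2, and $\operatorname{Var}(D\mid x)\ge1$. Its treatment coefficient is the coefficient of $D$ in the regression of $Y$ on $(D,x)$.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose $0\notin J$, so that $d/n\to\gamma=F(0)$. Then $\sigma^2$, $\beta^\top\Sigma\beta$, $\|\beta\|^2$ and the treatment coefficient all have minimax risk $n^{-\omega(0)+o(1)}$. The exponent is one if and only if $\gamma\le1$.*

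*(b) For $\tau>0$, the minimax risk for $L_\tau$ is $n^{-\omega(-\tau)+o(1)}$. The exponent is one if and only if $\lim\frac1n\operatorname{tr}\Sigma^2(\Sigma+\tau)^{-2}\le1$.*

### C. Comparison with other results

| Work | Covariance | Conclusion |
|---|---|---|
| [1] | Known | Risk $O(1/n+d/n^2)$ |
| [3] | Worst case, $d\ge n^{1+c}$ | No consistent estimator |
| [4] | Worst case | Sample complexity at fixed accuracy |
| [6] | Worst case within eigenvalue bounds, $d\asymp n$ | Minimax rates for linear functionals |
| Theorems 2 and 3 | Each spectrum satisfying Assumptions 1 and 2 | Risk $n^{-\omega_\phi+o(1)}$, attained adaptively |

## IV. Examples and Discussion

### A. Effect of the shape of the spectrum

Let $J=[a,b]$ with $a>0$, put $\kappa=b/a$, and let $d/n\to\gamma>1$.

If $|w-b|\ge b\sqrt\gamma$, then $|w-t|\ge t\sqrt\gamma$ for all $t\in J$. Hence $\mathcal D$ lies in the disc $|w-b|<b\sqrt\gamma$, with equality when all but $o(d)$ eigenvalues equal $b$. This spectrum is therefore the hardest. Its exponent $\omega(0)$ tends to zero as $\kappa\to\infty$, because the endpoint $a$ approaches the origin.

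Now let the limiting eigenvalue density be proportional to $t^{-2}\sqrt{(b-t)(t-a)}$, as for an inverse Wishart matrix. Write

$$w=\tfrac{a+b}2+\tfrac{b-a}4(\xi+\xi^{-1}),\qquad|\xi|>1 .$$

The Stieltjes transform of the semicircle law shows that $F$ is proportional to $1/(|\xi|^2-1)$. At $w=0$ we have $F=\gamma$ and $|\xi|^2=\chi$, where $\chi=\big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)^2$. Since $\log|\xi|$ is harmonic and vanishes on $J$,

$$\omega(0)=\frac{\log\chi}{\log(1+\gamma(\chi-1))}>\frac1\gamma .$$

This exponent stays above $1/\gamma$ for every condition number, while the worst-case exponent tends to zero.

### B. Extrapolation of learning curves

Let the eigenvalues be proportional to $j^{-\alpha}$ with $\alpha>1$, and let $d/n\to\infty$. Rescale the features so that $\lambda_j=(n/j)^\alpha$. Both assumptions hold with $J=[0,\infty)$, and

$$F(w)=\int_0^\infty\frac{du}{|1-wu^\alpha|^2}.$$

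Fix $\tau>0$ and put $N=\operatorname{tr}\Sigma(\Sigma+\tau)^{-1}$. The standard deterministic formula [12] for the test error of minimum-norm interpolation on $N$ samples is

$$\frac{L_\tau}{1-N^{-1}\operatorname{tr}\Sigma^2(\Sigma+\tau)^{-2}} .$$

Our statements concern this formula. Its denominator is determined by $\Lambda$ and tends to $1/\alpha$, so Corollary 1(b) gives its minimax exponent. With $r=\lim N/n$, direct integration gives

$$r=\frac{\pi/\alpha}{\sin(\pi/\alpha)}\,\tau^{-1/\alpha},\qquad F(-\tau)=\Big(1-\frac1\alpha\Big)r .$$

Thus extrapolation keeps the parametric exponent exactly when $r\le\alpha/(\alpha-1)$.

For $\alpha=2$, we have $F(w)=\pi/(4\operatorname{Re}\sqrt{-w})$. The map $w\mapsto\sqrt{-w}$ sends $\mathcal D\setminus J$ to a vertical strip of width $\pi/4$. Therefore

$$\omega(-\tau)=\min\{1,4\sqrt\tau/\pi\}=\min\{1,2/r\}.$$

This coincides with the exponent for predicting the number of species in a sample $r$ times as large [10].

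## V. Conclusion

We identified the minimax exponent of regression functionals at a prescribed covariance spectrum as a harmonic measure, and gave one estimator that attains it across spectra. The sample resolvent covers the region $F<1$, and averaged Richardson iterations hide the signal in the region $F>1$. We have not determined the $n^{o(1)}$ factors or treated non-Gaussian designs.

## VI. Proofs

Constants may depend on $J$, $\phi$, the sequence of spectra and fixed auxiliary choices. They do not depend on $n$ or on the parameter in $\mathcal P(\Lambda)$.

Working in the eigenbasis of $\Sigma$, we have independent $g_0,\dots,g_d\sim N(0,I_n)$ with

$$K:=XX^\top=\sum_{j=1}^d\lambda_jg_jg_j^\top,\qquad y=\sum_{j=0}^dh_jg_j .$$

Here $h_0=\sigma$ and $\sum_jh_j^2=\mathbb Ey_1^2\le1$. We set $\lambda_0=0$. Then

$$T_\phi=\sum_{j\ge1}h_j^2\lambda_j\phi(\lambda_j),\qquad s(w)=\sum_{j\ge1}h_j^2\frac{\lambda_j}{\lambda_j-w}.\tag{3}$$

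### A. Proof of Theorem 1

Write $R=(Q-z)^{-1}$, $m_n=\mathbb E\hat m$ and $w_n=-1/m_n$.

*Bounds on $m_n$.* By tightness there is a constant $b$ such that at most $n/4$ of the $\lambda_j$ exceed $b$. The others sum to at most $C_0n$. Hence $Q$ is a matrix of rank at most $n/4$ plus a positive semidefinite matrix of expected trace at most $C_0n$. In expectation, at least $n/2$ eigenvalues of $Q$ are therefore at most $4C_0$. This gives

$$c\,\frac{\operatorname{Im}z}{1+|z|^2}\le\operatorname{Im}m_n(z)\le|m_n(z)|\le\frac1{\operatorname{Im}z}.\tag{4}$$

Let $\mathcal B'$ be the $(2\log n)^{-1}$-neighborhood of $\mathcal B$. By (4), $|w_n|$ and $1/\operatorname{Im}w_n$ are at most polylogarithmic on $\mathcal B'$.

Write $O_*(\delta)$ for a variable whose $L^p$ norm is at most $\delta(\log n)^{O(1)}$ for each fixed $p$, uniformly in $z\in\mathcal B'$ and in all indices. Replacing one row of $X$ changes $Q$ by rank at most two, and so changes $\hat m$ by $O(1/(n\operatorname{Im}z))$. McDiarmid's inequality gives $\hat m-m_n=O_*(n^{-1/2})$.

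*Part (a).* Put $W_{jk}=g_j^\top Rg_k/n$. For $j\ne k$, let $G=[g_j,g_k]/\sqrt n$, and let $R'$ be the resolvent with these two terms removed from $Q$. Gaussian quadratic-form bounds and the rank bound give

$$\Xi:=G^\top R'G=m_nI_2+O_*(n^{-1/2}).$$

On the event $\|\Xi-m_nI_2\|\le n^{-1/4}$, the Woodbury identity gives

$$G^\top RG=\big(\Xi^{-1}+\operatorname{diag}(\lambda_j,\lambda_k)\big)^{-1}.$$

The complement of this event has probability smaller than every power of $n$, and $\|G^\top RG\|\le\|G\|^2/\operatorname{Im}z$ always. Since $|\lambda-w_n|\ge\operatorname{Im}w_n$ for all real $\lambda$, we obtain

$$W_{jj}=\frac1{\lambda_j-w_n}+O_*(n^{-1/2}),\qquad W_{jk}=O_*(n^{-1/2}).\tag{5}$$

Changing the sign of one $g_j$ leaves $Q$ unchanged. The variables $W_{jk}$, $j<k$, are therefore orthogonal in $L^2$. As $\sum h_j^2\le1$,

$$\Big\|\frac1ny^\top Ry-\sum_{j\ge0}\frac{h_j^2}{\lambda_j-w_n}\Big\|_{L^2}\le\frac{(\log n)^{O(1)}}{\sqrt n}.$$

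This difference and $\hat m-m_n$ are holomorphic in $z$. By the mean value inequality on discs of radius $(2\log n)^{-1}$, their suprema over $\mathcal B$ obey the same moment bounds up to logarithms.

Let $\Omega_n=\{\sup_{\mathcal B}|\hat m-m_n|\le n^{-1/4}\}$. On this event, $|\hat w-w_n|\le(\log n)^{O(1)}|\hat m-m_n|$. Also $y^\top y/n=\sum h_j^2+O_*(n^{-1/2})$. Part (a) now follows from (3), the identity $1+\frac w{t-w}=\frac t{t-w}$, and the bound

$$\Big|\partial_w\frac t{t-w}\Big|\le\frac{|w|}{(\operatorname{Im}w)^2}\qquad(t\in\mathbb R).\tag{6}$$

*Part (b).* For $\operatorname{Im}w>0$, define

$$Z(w)=w+\int\frac{w(1+t)}{w-t}\,d\varrho(t),\qquad\text{so that}\quad\operatorname{Im}Z(w)=(1-F(w))\operatorname{Im}w .$$

Fix such a $w$ with $F(w)<1$, and put $z=Z(w)$. We take expectations in the identity

$$1+z\hat m(z)=\frac1n\sum_j\lambda_jW_{jj}.$$

The eigenvalues below $n^{1/4}$ sum to $O(n^{5/4})$, so (5) applies to their terms with total error $o(1)$. Only $o(n)$ eigenvalues remain. Their terms are bounded, because $|\lambda_jW_{jj}|\le\|X^\top RX/n\|\le|z|/\operatorname{Im}z$.

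By (4), $w_n(z)$ stays in a compact subset of the upper half-plane. Every limit point $w'$ thus satisfies $Z(w')=z$, and so $F(w')<1$. Moreover,

$$0=Z(w)-Z(w')=(w-w')\Big(1-\int\frac{t(1+t)\,d\varrho(t)}{(w-t)(w'-t)}\Big).$$

The integral has modulus at most $\sqrt{F(w)F(w')}<1$, so $w'=w$.

By Vitali's theorem, $w_n\circ Z$ tends locally uniformly to the identity on the upper half of $\mathcal A$. On $\Omega_n$ the same holds for $\hat w\circ Z$. By Rouché's theorem, each point of $\Gamma$ equals $\hat w(z')$ for some $z'$ in a fixed compact subset of the upper half-plane. Near that subset $\hat w$ is uniformly bounded, hence uniformly Lipschitz. Rounding $z'$ to $\mathcal G$ proves (b). ∎

### B. Approximation of the harmonic measure

**Lemma 3.** *Let $w\notin J$ and $\varepsilon>0$, and start Brownian motion at $w$.*

*(a) Some finite union $\Gamma\subset\mathcal A$ of closed discs, avoiding the poles of $\phi$, is hit before $J$ with probability at least $\omega(w)-\varepsilon$.*

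*(b) Suppose $\omega(w)<1$. There are a bounded open set $\mathcal W\ni w$ with closure in $\mathcal D$, and a finite union $J'\subset\mathcal W\cap\operatorname{int}J$ of compact intervals of positive length, such that the motion leaves $\mathcal W$ before hitting $J'$ with probability at most $\omega(w)+\varepsilon$.*

*Proof.* Let $t_{\mathcal D}$ be the exit time from $\mathcal D$, and let $t_J<\infty$ be the hitting time of $J$. The value $F(a+ib)$ is strictly decreasing in $|b|$, unless $F$ vanishes identically.

If $w\in\mathcal D$, the real part of the path therefore stays in one component of $\mathcal D\cap\mathbb R$ before time $t_{\mathcal D}$. A real exit point must be an endpoint of that component. Points are polar, so $\mathbb P(t_{\mathcal D}=t_J)=0$.

On $\{t_{\mathcal D}<t_J\}$, the open vertical ray leading from the exit point away from the real axis lies in $\mathcal A$. The motion hits this ray immediately, almost surely not at a pole. Exhausting $\mathcal A$ minus the poles by finite unions of closed discs gives (a).

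On $\{t_J<t_{\mathcal D}\}$, the path up to $t_J$ is a compact subset of $\mathcal D$. It ends almost surely in the interior of $J$. Exhausting $\mathcal D$ and $\mathcal D\cap\operatorname{int}J$ gives (b). ∎

### C. Proof of Theorem 2

By (3), $|\hat T-T_\phi|\le(1+\sqrt n\,\mathcal E)\min V$. Because of the clipping, $\Omega_n^c$ contributes $O(n^{-2})$ to the risk. By Theorem 1(a), it suffices to show that for each $\varepsilon>0$ and all large $n$,

$$\min V\le Cn^{-\omega_\phi/2+2\varepsilon}\quad\text{on }\Omega_n.\tag{7}$$

*A rational function that is small on $J$.* Let $\Gamma$ be the union of the sets in Lemma 3(a) over the poles of $\phi$. Let $J^*$ be the closure of $J$ in the Riemann sphere, and let $u(w)$ be the probability of hitting $\Gamma$ before $J$.

The function $u$ is continuous on the sphere, equals 0 on $J^*$, equals 1 on $\Gamma$, and is harmonic elsewhere. It is thus subharmonic near $J^*$ and superharmonic near $\Gamma$. In a Möbius coordinate in which both sets are bounded, the Riesz decomposition gives

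$$u(w)=c_0+\int\log|w-t|\,d(\nu_0-\nu_1)(t),$$

where $\nu_0$ and $\nu_1$ are positive measures of equal mass on $J^*$ and $\Gamma$.

Approximate these measures weakly by equally many atoms $a_i\in J^*$ and $b_i\in\Gamma$, each of mass $1/k$. Put

$$P_k(w)=e^{kc_0}\prod_i\frac{w-a_i}{w-b_i},$$

and return to the original coordinate. Then $k^{-1}\log|P_k|\to u$ locally uniformly off $J^*\cup\Gamma$. The maximum principle on shrinking neighborhoods of $J^*$ gives $\sup_J|P_k|\le e^{o(k)}$.

*Moving the poles of $\phi$.* Let $r_k$ be the sum of the principal parts of $\phi/P_k$ at the poles of $\phi$. On small fixed circles around these poles, $u\ge\omega_\phi-2\varepsilon$. For large $k$, Cauchy's estimates give

$$|r_k(w)|\le\frac{e^{-k(\omega_\phi-3\varepsilon)}}{1+|w|}$$

on any fixed closed set that avoids the poles.

The rational function $q=\phi-P_kr_k$ vanishes at infinity and has poles only in $\Gamma$. Choose a fixed cycle $\Gamma'\subset\mathcal A\setminus\Gamma$ that avoids the poles of $\phi$, with winding number one on $\Gamma$ and zero on $\mathbb R$. With $k=\lceil\frac12\log n\rceil$,

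$$\sup_{t\in J}|t\phi(t)-tq(t)|\le n^{-\omega_\phi/2+2\varepsilon},\qquad\max_{\Gamma'}|q|\le n^{(1-\omega_\phi)/2+2\varepsilon}.$$

*A feasible point.* The residue theorem gives, for real $t$,

$$tq(t)=\int_{\Gamma'}\frac t{t-w}\cdot\frac{q(w)\,dw}{2\pi i}.$$

Take real parts, and reflect the part of the integral in the lower half-plane by conjugation. Using Theorem 1(b), move the mass at each $w$ to a point $\hat w(z)$, $z\in\mathcal G$, at distance $O(1/n)$. By (6), this changes the integral by $O(1/n)$ times its total absolute mass, uniformly in $t$. The resulting coefficients satisfy (7). ∎

### D. Proof of Lemma 1

*A second-moment bound.* Put $N_j=g_jg_j^\top-I$. For real coefficients on ordered $\ell$-tuples of distinct indices, we claim that

$$\mathbb E\Big\|\sum_{\mathbf k}c_{\mathbf k}N_{k_1}\cdots N_{k_\ell}\Big\|_F^2\le2\ell\,n^2(n+2\ell)^{\ell-1}\sum_{\mathbf k}c_{\mathbf k}^2.\tag{8}$$

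Fix one of the $n^2$ entries. Two products are orthogonal unless they use the same set of indices.

The entry of a product has $2\ell$ index slots. The outer two are fixed, and the others form $\ell-1$ summed pairs. Regard the outer two as one more pair, marked and oriented. This gives a perfect matching $M_0$ of the slots.

Now multiply by a reordering of the same product and use

$$\mathbb E\,(N_j)_{ab}(N_j)_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}.$$

Each ordering, together with one of the $2^\ell$ resulting identifications of slots, gives a matching $M$ of the same slots with a marked oriented pair. The ordering and identification can be recovered by walking from the start of that pair. So each $M$ arises at most $2\ell$ times.

If $M\cup M_0$ has $c(M)$ cycles, its contribution lies in $[0,n^{c(M)-1}]$, since a cycle with a marked pair has no free index. Wick's formula gives

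$$\sum_Mn^{c(M)}=\mathbb E\|g_1\|^{2\ell}=n(n+2)\cdots(n+2\ell-2).$$

Hence the Gram matrix of the products has nonnegative entries and row sums at most $2\ell(n+2\ell)^{\ell-1}$. This proves (8).

For real $f\in\mathcal V$, take a minimizing representation (1), which may be chosen real, and set

$$C_f=\sum_\ell\sum_{\mathbf k}c_{\mathbf k}\prod_{i=1}^\ell\frac{-N_{k_i}}{\lambda_{k_i}}.$$

Terms of different lengths are orthogonal. Since $(1+2L/n)^L\le e$, (8) gives

$$\mathbb E\|C_f\|_F^2\le6Ln\|f\|^2.\tag{9}$$

*The priors.* For $a\in[0,1]$, put

$$h_j^2=\frac1{4|S|}+\frac{|\mu_j|+a\mu_j}{\lambda_j}\quad(j\in S),\qquad\sigma^2=1-\sum_{j\in S}h_j^2\ge\frac12,$$

and let $h_j=0$ for the other $j\ge1$. Draw a Haar orthogonal matrix $U$, and set $\Sigma=U\operatorname{diag}(\Lambda)U^\top$ and $\beta=U(h_j/\sqrt{\lambda_j})_{j\ge1}$.

By (3), the values of $T_\phi$ at $a=0$ and $a=1$ differ as claimed. Given $(K,y)$, the matrix $X$ is uniform on $\{X:XX^\top=K\}$ for every $a$. It therefore suffices to compare the laws $P_a$ of $(K,y)$.

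*The transform.* For $\Theta\succ0$ and $\zeta\in\mathbb R^n$, let

$$e_a=\exp\big(-\tfrac12\operatorname{tr}\Theta K+i\zeta^\top y\big),\qquad R_j=(\lambda_j+\Theta^{-1})^{-1}.$$

Gaussian integration gives

$$\mathbb Ee_a=\prod_j\det(I+\lambda_j\Theta)^{-1/2}\exp\Big(-\tfrac12\|\zeta\|^2+\tfrac12\sum_{j\in S}\lambda_jh_j^2\,\zeta^\top R_j\zeta\Big).$$

Consequently,

$$\partial_a\log\mathbb Ee_a=\tfrac12\sum_{j\in S}\mu_j\,\zeta^\top R_j\zeta.\tag{10}$$

Write $\langle H\rangle=\mathbb E[He_a]/\mathbb Ee_a$. This expectation factorizes over $g_0,\dots,g_d$, and

$$\langle g_0\rangle=i\sigma\zeta,\qquad\langle N_0\rangle=-\sigma^2\zeta\zeta^\top,$$

$$\langle g_j\rangle=ih_j(I-\lambda_jR_j)\zeta\quad(j\in S),\qquad\langle N_k\rangle=-\lambda_kR_k\quad(k\ge1,\ k\notin S).$$

Because the indices in each tuple are distinct, $\langle C_f\rangle=f(\Theta^{-1})$.

*The score.* Define

$$H_f=-\frac{\operatorname{tr}(N_0C_f)}{\sigma^2},\qquad H_{f,j}=-\frac{g_0^\top C_fg_j}{\sigma h_j}\quad(j\in S).$$

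The formulas above give

$$\langle H_f\rangle=\zeta^\top f(\Theta^{-1})\zeta,\qquad\langle H_f-H_{f,j}\rangle=\lambda_j\,\zeta^\top f(\Theta^{-1})R_j\zeta .$$

By (2) and (10), the variable

$$H^{(a)}=\frac12\Big[H_f+\sum_{j\in S}\frac{\mu_j}{\lambda_j}\big(H_{f_j}-H_{f_j,j}\big)\Big]$$

satisfies $\partial_a\mathbb Ee_a=\mathbb E[H^{(a)}e_a]$. It does not depend on $\Theta$ or $\zeta$.

The Fourier–Laplace transform determines a finite signed measure. So for every measurable set $B$,

$$P_1(B)-P_0(B)=\int_0^1\mathbb E\big[H^{(a)}\mathbf 1\{(K,y)\in B\}\big]\,da .$$

The total variation distance is thus at most $\frac12\sup_a\|H^{(a)}\|_{L^2}$. By (9) and independence,

$$\|H_f\|_{L^2}\le7\sqrt{Ln}\,\|f\|,\qquad\|H_{f,j}\|_{L^2}\le7\sqrt{|S|Ln}\,\|f\|.$$

Together with $\sum|\mu_j|/\lambda_j\le1/8$, these bounds prove the lemma. ∎

### E. Proof of Lemma 2

*Weights.* The regularized integrals that define $F$ are continuous and increase to $F$. By compactness, Assumption 1 and $|S|=o(n)$, there are $\eta>0$ and $\rho\in(0,1)$ such that, for large $n$,

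$$F_n(w):=\frac1n\sum_{j\notin S}\frac{\lambda_j^2}{|\lambda_j-w|^2+\eta^2}\ge\rho^{-2}\qquad(w\in\overline{\mathcal W}).$$

For feature indices $j\notin S$, define the probabilities

$$p_j(w)=\frac{\lambda_j^2}{nF_n(w)\,(|\lambda_j-w|^2+\eta^2)}.$$

Write $\bar\partial=\partial/\partial\bar w$. On $\overline{\mathcal W}$,

$$n\sum_j\frac{p_j^2|\lambda_j-w|^2}{\lambda_j^2}\le\rho^2,\qquad p_j+|\bar\partial p_j|\le\frac Cn\cdot\frac{\lambda_j^2}{(1+\lambda_j)^2}.\tag{11}$$

In particular, $n\sum_j|q_j|^2/\lambda_j^2\le C$ for both $q=p$ and $q=\bar\partial p$.

Choose $L=O(\log n)$ with $L^2\rho^L\le n^{-3}$. For large $n$, also $L^2\max_jp_j\le\rho$.

*Averaged iterates.* For an index set $\mathcal I$, the Richardson residual and iterate are

$$\Pi_{\mathcal I}=\prod_{k\in\mathcal I}\frac{\lambda_k-w}{\lambda_k+x},\qquad a_{\mathcal I}=\frac{1-\Pi_{\mathcal I}}{w+x}.$$

We have $a_\emptyset=0$ and, for $j\notin\mathcal I$,

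$$a_{\mathcal I\cup\{j\}}-a_{\mathcal I}=\frac{\Pi_{\mathcal I}}{\lambda_j+x}.\tag{12}$$

So for $|\mathcal I|\le L$, the iterate $a_{\mathcal I}$ is a polynomial in $w$ with values in $\mathcal V$.

Draw $j_1,\dots,j_L$ independently from $p(w)$, and let $\mathcal I_\ell$ be the *set* of the first $\ell$ draws. Thus repeated indices are skipped. Put $A_0(w)=\mathbb Ea_{\mathcal I_L}$ and $E_2(w)=\mathbb E\Pi_{\mathcal I_L}$. Then

$$\frac1{w+x}=A_0(w)+\frac{E_2(w)}{w+x},\tag{13}$$

and $E_2(w)$ is real for real $w$.

*Norm bounds.* The probability that the distinct values among $\ell$ draws are $k_1,\dots,k_r$, in order of appearance, is at most

$$\big(L^2\max_jp_j\big)^{\ell-r}\prod_ip_{k_i}\le\rho^{\ell-r}\prod_ip_{k_i}.$$

Indeed, there are at most $L^{\ell-r}$ choices of positions for the repeats, and each repeat has probability at most $L\max_jp_j$.

Use these ordered tuples in (1). By (11), each length $r$ contributes at most $\rho^{2\ell}$ to the squared norm of $\mathbb E\Pi_{\mathcal I_\ell}$. Hence $\|E_2\|\le\sqrt L\rho^L\le n^{-2}$.

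Appending one further index in the same calculation shows that

$$D_\ell[q]:=\sum_jq_j\,\mathbb E\Big[\mathbf 1\{j\notin\mathcal I_\ell\}\frac{\Pi_{\mathcal I_\ell}}{\lambda_j+x}\Big]$$

satisfies $\|D_\ell[q]\|\le C\sqrt{\ell+1}\,\rho^\ell$ for $0\le\ell<L$ and $q\in\{p,\bar\partial p\}$. By (12), $A_0=\sum_{\ell<L}D_\ell[p]$. Therefore $\|A_0\|\le C$.

*Holomorphic correction.* Only the weights in $A_0$ fail to be holomorphic. By symmetry of the $L$ draws,

$$\bar\partial A_0=L\sum_j\bar\partial p_j\,\mathbb Ea_{\mathcal I_{L-1}\cup\{j\}}=L\,D_{L-1}[\bar\partial p].$$

The second equality uses $\sum_j\bar\partial p_j=0$ and (12). Hence $\|\bar\partial A_0\|\le Cn^{-3}$.

The Cauchy transform

$$E_1(w)=\frac1\pi\int_{\mathcal W}\frac{\bar\partial A_0(\xi)}{w-\xi}\,d^2\xi$$

satisfies $\bar\partial E_1=\bar\partial A_0$ in $\mathcal W$, and $\|E_1\|\le n^{-2}$ for large $n$. So $A=A_0-E_1$ is bounded and holomorphic, and (13) gives the lemma. ∎

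### F. Proof of Theorem 3

The upper bound is Theorem 2.

If $\omega_\phi=1$, choose an eigenvalue $\lambda_j$ at which $|t\phi(t)|$ is bounded away from zero. Fix $\Sigma$, and compare $h_j^2=\frac14$ with $h_j^2=\frac14+cn^{-1/2}$, taking $\sigma^2=1-h_j^2$. The Kullback–Leibler divergence is $O(c^2)$, so the risk is $\Omega(1/n)$.

Now suppose $\omega_\phi<1$. Let $w_*$ be a pole attaining $\omega_\phi$, and fix $0<\varepsilon<1-\omega_\phi$. Take $\mathcal W$ and $J'$ from Lemma 3(b) at $w_*$.

By Assumption 2, there is a set $S$ of $O(\log^3n)$ indices whose eigenvalues lie in $J'$ and form an $O(\log^{-3}n)$-net of it. Take $L$ and $A$ from Lemma 2. Put $\delta=(Ln)^{-1/2}$ and

$$\Delta=\max\Big\{\Big|\sum_{j\in S}\mu_j\phi(\lambda_j)\Big|:\ \mu\in\mathbb C^S,\ \|\mu\|_1\le1,\ \Big\|\sum_{j\in S}\mu_jA(\lambda_j)\Big\|\le\delta\Big\}.$$

*The risk is at least $c\Delta^2$.* Rotate a maximizer so that $\sum\mu_j\phi(\lambda_j)=\Delta$, and multiply it by a small constant $c_1$. Sum the identity of Lemma 2 at $t=\lambda_j$ with these weights, and take real parts.

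This gives (2) with weights $c_1\operatorname{Re}\mu_j$, with $\|f\|\le c_1(\delta+n^{-2})$ and with $\|f_j\|\le n^{-2}$. Since $\min J'>0$, Lemma 1 applies when $c_1$ is small. It yields two priors whose data laws are within total variation distance $1/2$, and whose values of $T_\phi$ differ by $c_1\Delta$. Le Cam's two-point bound gives $\mathcal R_n(\phi)\ge c\Delta^2$.

*A lower bound on $\Delta$.* By the Hahn–Banach theorem, there is a linear functional $\vartheta$ on $\mathcal V$ with

$$\max_{j\in S}|\phi(\lambda_j)-\vartheta(A(\lambda_j))|+\delta\|\vartheta\|\le\Delta .$$

Write $\phi=\phi_1/\phi_2$ in lowest terms, and put

$$\psi(w)=\phi_1(w)-\phi_2(w)\,\vartheta(A(w)),\qquad\Delta'=\max\{\Delta,\delta\}.$$

The function $\psi$ is holomorphic on $\mathcal W$, where $|\psi|\le C\Delta'/\delta\le Cn$. On the net, $|\psi|\le C\Delta'$.

Split $J'$ into finitely many fixed intervals, each contained in the middle half of a disc inside $\mathcal W$. On each interval, $\psi$ is within $1/n$ of a Taylor polynomial of degree $O(\log n)$. By Markov's inequality, the derivative of this polynomial is at most $O(\log^2n)$ times its maximum on the interval. Its maximum is therefore at most twice its maximum on the net. Since $1/n\le\delta$, we get $|\psi|\le C\Delta'$ on all of $J'$.

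The function $\log|\psi|$ is subharmonic. The two-constants theorem and Lemma 3(b) give

$$0<|\phi_1(w_*)|=|\psi(w_*)|\le C\Delta'\,\delta^{-(\omega_\phi+\varepsilon)}.$$

As $\omega_\phi+\varepsilon<1$, this forces $\Delta'=\Delta\ge c\,\delta^{\omega_\phi+\varepsilon}$ for large $n$. Hence

$$\mathcal R_n(\phi)\ge c\,(n\log n)^{-\omega_\phi-\varepsilon}.$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### G. Proof of Corollary 1

The quantity $\mathbb Ey_1^2$ is estimable with risk $O(1/n)$, and it equals one in the lower bound. The rates for $\sigma^2$, $\beta^\top\Sigma\beta$, $\|\beta\|^2$ and $L_\tau$ therefore follow from Theorem 3.

The treatment coefficient equals

$$\frac{\operatorname{Var}(Y+D\mid x)-\operatorname{Var}(Y-D\mid x)}{4\operatorname{Var}(D\mid x)}.$$

Estimating the three noise variances after rescaling, and clipping each to its known range, gives the upper bound.

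For the lower bound, start from a regression sample and draw independent $Y_i\sim N(0,1)$. Put $D_i=y_i+Y_i$. This is a treatment model with coefficient $1/(1+\sigma^2)$. An estimator of that coefficient yields an estimator of $\sigma^2$ with the same risk up to a constant.

Finally, let $w<\min J$ be real. If $F(w)\le1$, then $\omega(w)=1$ by definition. If $F(w)>1$, then $F$ is nondecreasing on $[w,\min J]$, so the open set $\mathcal D$ contains a neighborhood of this segment. Brownian motion hits $J$ before leaving that neighborhood with positive probability, so $\omega(w)<1$. ∎

## References

[1] L. H. Dicker, "Variance estimation in high-dimensional linear models," *Biometrika*, 2014.

[2] L. Janson, R. F. Barber and E. Candès, "EigenPrism: inference for high dimensional signal-to-noise ratios," *J. R. Stat. Soc. B*, 2017.

[3] N. Verzelen and E. Gassiat, "Adaptive estimation of high-dimensional signal-to-noise ratios," *Bernoulli*, 2018.

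[4] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," *NeurIPS*, 2018; arXiv:1805.01626.

[5] X. Chen, L. Liu and R. Mukherjee, "Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics," arXiv:2408.06103.

[6] J. Lu, "Optimal linear functional estimation for proportionally high-dimensional linear models," arXiv:2610.06875.

[7] "Semiparametric inference for empirical coefficient functionals with inconsistent high-dimensional nuisance estimates," arXiv:2612.26386.

[8] X. Mestre, "Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates," *IEEE Trans. Inf. Theory*, 2008.

[9] A. Knowles and J. Yin, "Anisotropic local laws for random matrices," *Probab. Theory Relat. Fields*, 2017.

[10] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

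[11] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[12] C. Cheng and A. Montanari, "Dimension free ridge regression," *Ann. Statist.*, 2024.
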